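# Optimal accuracy of M-matrix rows in a probabilistic domain decomposition algorithm for planar constant-coefficient diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stability theory of PDDSparse treats its interface matrix as an M-matrix with negligible interpolation error. We ask how small the error can be if the signs of an M-matrix hold exactly. We consider planar diffusion operators with a constant matrix $[a_{kl}]$ and no lower-order terms, floating patches with knot density $n$, and stencils elongated by a fixed fraction of an interface. The least worst-case truncation error over all rows with the right signs is then $\exp(-\Theta(n^\gamma))$, where
$$\gamma=\frac{\pi}{2\pi-2\alpha},\qquad \alpha=\arccos\frac{|a_{12}|}{\sqrt{a_{11}a_{22}}}.$$
Exponential accuracy is therefore possible if and only if there is no mixed derivative. In that case we give the weights in closed form. For the Dirichlet problem for Poisson's equation on a square, they yield a nonsingular M-matrix whose nodal solution converges exponentially. By contrast, any interpolation along a patch side that produces the right signs has worst-case error at least $\exp(-C\sqrt n)$.

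**Keywords:** Domain decomposition, M-matrix, order barrier, positive quadrature, harmonic measure, mixed derivative.

**MSC classifications:** 65N55, 65N15, 65D32, 30E10, 31A15

## 1 Introduction

Probabilistic domain decomposition [1] decouples a large elliptic boundary value problem (BVP) by first computing the solution on the interfaces between subdomains. In the PDDSparse algorithm of Bernal, Morón-Vidal and Acebrón [3], the value at each interfacial knot is written as an average over the boundary of a small patch. Interpolating along the patch sides gives a sparse system $G\vec u=\vec b$. The interpolation stencils are *elongated* past the corners, so that the knots entering one row of $G$ form the shape #.

Bernal and Morón-Vidal [2] base their stability bounds and preconditioners on $G$ being an M-matrix. They obtain its signs asymptotically, from a heuristic which replaces the cardinal functions by sinc functions. They also neglect the interpolation error, having in mind the exponential convergence of Gaussian radial basis functions (RBFs). Since positivity usually costs accuracy, a question suggests itself: *how accurate can a true M-matrix be on the PDDSparse stencil?*

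We answer it for the rows of floating patches and the operator
$$\mathcal L=\tfrac12\left(a_{11}\partial_1^2+2a_{12}\partial_1\partial_2+a_{22}\partial_2^2\right),$$
with $[a_{kl}]$ constant and positive definite. When the elongation is a fixed fraction of an interface, the best truncation error is $\exp(-\Theta(n^\gamma))$, with $\gamma$ as in the abstract. The exponent depends only on the correlation $|a_{12}|/\sqrt{a_{11}a_{22}}$ between the coordinates of the diffusion. It equals $1$ at correlation $0$, equals $3/4$ at correlation $1/2$, and tends to $1/2$ as the correlation tends to $1$. The lower bound covers every choice of nonnegative weights, however they are computed.

When $a_{12}=0$ the weights are explicit. Those on the elongations decay geometrically, yet without elongation the exponent cannot exceed $2/3$. For Poisson's equation on a square, the assembled matrix obeys a condition number bound of the order found in [2], now with no heuristic, and the nodal error is exponentially small.

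The closest earlier results concern quadrature on a line. Positive rules on $n$ equispaced nodes reach a degree of order $\sqrt n$ and no more (Bernstein [5], Wilson [16]). Stable approximation from equispaced samples meets a similar barrier [11]. For recent end corrections of fixed order with nonnegative weights, see [7]. Fornberg [6] showed that nodes off the path of integration give very accurate end corrections for analytic integrands, with complex weights. Motzkin and Wasow [10] showed that anisotropy can rule out positive difference schemes on a fixed stencil. Their obstruction requires strong anisotropy, whereas ours appears for every $a_{12}\ne0$. We know of no earlier accuracy barrier, or exponentially accurate positive rule, for the PDDSparse stencil.

Several tools are borrowed. The residue treatment of trapezoidal sums is classical [14], and kernels with poles on two perpendicular lines are familiar from series identities of Ramanujan [4, Ch. 14]. Deriving positive weights from a sampling inequality by duality is also standard [9, 16].

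Section 2 fixes the setting, and Section 3 shows the limits of interpolation. The explicit weights are constructed in Section 4. Section 5 proves the barrier for $a_{12}\neq0$. Section 6 shows that it is attained and ends with the main result, Theorem 9. Section 7 draws conclusions.

## 2 The PDDSparse stencil

### 2.1 Rows and their error

The discretisation is that of [2, 3]. Subdomains are unit squares. Their sides carry knots with spacing $\Delta z=1/n$, including one at each crossing. The *patch* of a knot $\mathbf x_i$ is the union of the subdomains containing it. It is a $2\times2$ square for a crossing knot and a $2\times1$ rectangle otherwise. It is *floating* if its sides are all interfaces.

Prolong each patch side at both ends by a segment of length $\ell\Delta z$, where $0\le\ell\le n$ is an integer. We call these eight segments *whiskers*. The *stencil* $\mathcal S_i$ consists of the knots on the sides and whiskers. For $\mathcal Lu=0$, a floating row reads
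$$u_i-\sum_{j\in\mathcal S_i}w_ju_j=0,\qquad w_j=-G_{ij}.$$
If $G$ is an M-matrix, then $w\ge0$.

Let $U_i$ be the open rectangle obtained by adding two layers of squares around the patch. Define
$$\operatorname{err}_i(w)=\sup\Big\{\Big|u(\mathbf x_i)-\sum_{j\in\mathcal S_i}w_ju(\mathbf x_j)\Big|:\ \mathcal Lu=0\text{ and }|u|\le1\text{ in }U_i\Big\},$$
$$\mathcal E(n,\ell)=\max_i\ \inf_{w\ge0}\operatorname{err}_i(w),$$
where the maximum runs over all knot positions in the infinite grid. Monte Carlo errors play no part in this quantity.

### 2.2 Reduction to harmonic functions

A linear change of variables turns $\mathcal L$ into $\frac12\Delta$. The patch becomes an open parallelogram $R\subset\mathbb C$, of one of three fixed shapes, with angles $\alpha\le\pi/2$ and $\pi-\alpha$. We write $z_0$, $z_j$ and $U$ for the images of $\mathbf x_i$, the stencil knots and $U_i$. The point $z_0$ lies on a midline of $R$, hence away from the vertices, and
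$$t:=\operatorname{dist}(z_0,\partial R)\ge c/n.$$
Here and below, $c,C>0$ and the constants implied by $\asymp$ may depend on $[a_{kl}]$, but not on $n$, $\ell$ or $z_0$.

Let $\phi$ map $R$ conformally onto the unit disc, sending the centre to $0$. Put $s_v=\pi/\theta_v>1$, where $\theta_v$ is the angle at the vertex $v$. The Schwarz–Christoffel formula and Koebe's theorem give
$$|\phi'(z)|\asymp\prod_v|z-v|^{s_v-1},\qquad 1-|\phi(z)|\asymp|\phi'(z)|\operatorname{dist}(z,\partial R).\tag{1}$$
By compactness, $|\phi(z)-\phi(z_0)|\asymp|z-z_0|$ on $\overline R$. Hence the exit density of Brownian motion started at $z_0$ satisfies
$$\rho(z)=\frac{(1-|\phi(z_0)|^2)\,|\phi'(z)|}{2\pi|\phi(z)-\phi(z_0)|^2}\asymp\frac{t\,|\phi'(z)|}{|z-z_0|^2},\qquad z\in\partial R.\tag{2}$$

We use both parts of the Bernstein–Walsh theorem [13]. Let $Y$ be a segment or a closed convex polygon, and let $g_Y$ be the Green function of its complement with pole at infinity. A polynomial $p$ of degree at most $d$ satisfies $|p|\le e^{dg_Y}\max_Y|p|$. A function holomorphic and bounded by $1$ on a fixed neighbourhood of $Y$ is within $Ce^{-cd}$, on $Y$, of such a polynomial.

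## 3 The limits of interpolation

In PDDSparse, a patch side contributes $\int H_j\rho$ to $w_j$, where $H_j$ are the cardinal functions of its stencil. Only the corner knots receive contributions from two sides. The following adaptation of Bernstein's argument [5] applies to every RBF, shape parameter and elongation $\ell\le n$.

**Proposition 1** *Fix one side of the patch of a crossing knot. Let $H_j$ be bounded measurable functions on it, indexed by the knots of that side and of its two whiskers. Suppose that $\int H_j\rho\ge0$ except possibly for the two corner knots. For large $n$, there is a harmonic $u$ with $|u|\le1$ in $U$ such that $|u-\sum_ju(z_j)H_j|\ge e^{-C\sqrt n}$ somewhere on the side.*

*Proof.* Scale the side to $[0,1]$, with knot spacing $h=1/(2n)$, and let $s$ be the exponent of the vertex $0$. By (1) and (2), $\rho\le Cx^{s-1}$ on $[0,1]$ and $\rho\ge cx^{s-1}$ on $[0,\frac12]$.

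For odd $D$, define a polynomial $T$ of degree $(D-1)/2$ by $T(\sin^2\vartheta)=\sin(D\vartheta)/(D\sin\vartheta)$. Then $T^2\le\min\{1,1/(D^2x)\}$ on $[0,1]$, and $T\ge\frac12$ on $[0,D^{-2}]$. Fix an integer $A>s+2$ and set
$$q(x)=x(x-h)(1-x)^2T(x)^{2A}.$$
This polynomial vanishes at both corners and is nonnegative on $\mathbb R\setminus(0,h)$. Thus $\sum_jq(z_j)\int H_j\rho\ge0$. If $\Lambda=hD^2\ge2$, splitting the integral at $h$ gives
$$\int_0^1q\rho\le h^{s+2}\left(-c\Lambda^{-s-1}+C\Lambda^{-A}\right).$$
Take the least odd $D$ for which $\Lambda$ exceeds a large constant. Then $D\le C\sqrt n$, and the interpolation error of $q$ is at least $ch^{s+2}$ somewhere. Since $|q|\le e^{CD}$ on $U$, a multiple of $\operatorname{Re}q$ has the required properties. □

**Remark 1** *Without the sign condition, exponential accuracy is easy for every $\mathcal L$ once $\ell\asymp n$. On each cell between consecutive knots, interpolate by a polynomial at the $2k$ nearest knots of the line. The remainder is at most $C(Ck/n)^{2k}$, which is $O(e^{-cn})$ when $k$ is a small multiple of $n$.*

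## 4 An explicit M-matrix when $a_{12}=0$

To get past Proposition 1, we let the errors of adjacent sides cancel.

### 4.1 The weights

Assume $a_{12}=0$, $n\ge2$ and $\ell\le n/2$. After a similarity, the knots belong to $\mathbb Z+i\omega\mathbb Z$, where $\omega=(a_{11}/a_{22})^{\pm1/2}$, and
$$R=(-n,n)\times(0,\nu\omega),\qquad z_0=ik\omega,\qquad \nu\in\{n,2n\},\quad1\le k<\nu.$$
For $O\in\{E,N,W,S\}$, let $L_O$ be the line containing that side, oriented as $\partial R$ is. Let $h_O\in\{1,\omega\}$ be the knot spacing on it.

Let $\phi_0$ map $R$ onto the unit disc with $\phi_0(z_0)=0$, and put
$$\mathcal K=\frac{\phi_0'}{\phi_0}=\frac{(1-|\phi(z_0)|^2)\,\phi'}{(\phi-\phi(z_0))(1-\overline{\phi(z_0)}\phi)}.$$
In particular, $|\mathcal K|\le C/|z-z_0|$ on $\overline R$. By Schwarz reflection, $\mathcal K$ is meromorphic in $\mathbb C$, and $|\mathcal K|$ is invariant under reflection in each $L_O$. Its poles are simple and lie at $z_0$ and its images. It has simple zeros at the corners. Along $L_O$, the form $\mathcal K\,dz/(2\pi i)$ is real. It equals $\rho\,|dz|$ on the side and is negative on the whiskers.

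Next, define
$$e_S=e^{2\pi iz},\qquad e_N=e^{2\pi i(i\nu\omega-z)},\qquad e_W=e^{-2\pi(z+n)/\omega},\qquad e_E=e^{2\pi(z-n)/\omega}.$$
On $L_O$ we have $e_O=\exp(2\pi ix/h_O)$, where $x$ is the signed arclength from a knot. At every other lattice point $e_O$ is positive. It is less than $1$ on the side of $L_O$ containing $R$, and greater than $1$ on the other side.

We also need to cancel the two nearest images of $z_0$ without disturbing any sign. Choose $\epsilon\in\{0,1\}$ so that $n+\epsilon$ is odd, and set
$$M_S(z)=1-e^{i\pi z-\pi k\omega}\,\frac{\cos(\epsilon\pi z/n)}{\cosh(\epsilon\pi k\omega/n)}.$$
Define $M_N$ by replacing $(z,k)$ with $(i\nu\omega-z,\nu-k)$. With $c_n=(1-e^{-2\pi n/\omega})^2$, the weights are
$$w_j=\frac{c_n\,v_j\operatorname{Re}(M_SM_N)(z_j)}{\prod_{O:\,z_j\notin L_O}|1-e_O(z_j)|},\qquad v_j=\begin{cases}\omega|\mathcal K'(z_j)|/(4\pi^2)&\text{at a corner},\\ h_O|\mathcal K(z_j)|/(2\pi)&\text{elsewhere on }L_O.\end{cases}\tag{3}$$

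For instance, take the Laplacian and a crossing knot, and number the knots of a line from a corner, with $j<0$ on the whisker. In the original units, for $0<|j|\le\ell$, (3) reads
$$w_j=\frac{\Delta z\,\rho(|j|\Delta z)}{|1-e^{-2\pi j}|}\left(1+O(e^{-\pi n/2})\right).$$

**Theorem 2** *Let $a_{12}=0$, $n\ge2$, $0\le\ell\le n/2$ and $\omega_*=\min\{\omega,1/\omega\}$. The weights (3) are positive, and*
$$\operatorname{err}_i(w)\le Ce^{-\pi\omega_*\ell}\log n.$$

*Proof.* On the vertical lines, the choice of $\epsilon$ gives
$$M_S(\pm n+iy)=1+e^{-\pi(y+k\omega)}\frac{\cosh(\epsilon\pi y/n)}{\cosh(\epsilon\pi k\omega/n)}>1.\tag{4}$$
At the knots of $L_S$, $M_S$ is real and $|M_S-1|<1$. On $L_N$, we have $|M_S-1|\le e^{-\pi\nu\omega}\cosh(\pi\nu\omega/n)<1$. Symmetric statements hold for $M_N$. At each stencil knot, therefore, $\operatorname{Re}(M_SM_N)>0$ and $|\operatorname{Im}(M_SM_N)|\le Ce^{-\pi\omega n}$. This proves positivity.

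Consider the function
$$F=\frac{c_n\,\mathcal K\,M_SM_N}{(1-e_E)(1-e_N)(1-e_W)(1-e_S)}.$$
Let $\Gamma$ be the rectangle obtained by moving each side of $R$ outwards by $\ell+\frac12$ lattice steps. The only images of $z_0$ that can lie inside $\Gamma$ are its reflections in $L_S$ and $L_N$. These are zeros of $M_S$ and $M_N$ respectively. Since $M_O(z_0)=1-e_O(z_0)$ for $O=S,N$, the residue of $F$ at $z_0$ is $1$.

The other poles inside $\Gamma$ are the stencil knots, and they are simple.

- At a knot interior to a side, $\mathcal K/(1-e_O)$ has residue $-v_j$, and the other three denominators are positive.
- On a whisker, that residue is $+v_j$, and exactly one other denominator is negative.
- At the corner $-n$, we have $\mathcal K\sim i|\mathcal K'(-n)|(z+n)$ and $(1-e_S)(1-e_W)\sim-4\pi^2i(z+n)^2/\omega$. The quotient has residue $-v_j$. The other corners are alike.

Hence $\operatorname{Re}\operatorname{Res}_{z_j}F=-w_j$. The absolute values of the imaginary parts of these residues sum to at most $Cne^{-\pi\omega n}\le Ce^{-\pi\omega\ell}$.

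Let $u$ be harmonic with $|u|\le1$ in $U$. Write $u=\operatorname{Re}\tilde u$, with $\tilde u$ holomorphic and $\tilde u(z_0)$ real. Interior gradient estimates give $|\tilde u|\le C$ on and inside $\Gamma$. The residue theorem for $\tilde uF$ yields
$$\Big|u(z_0)-\sum_jw_ju(z_j)\Big|\le C\oint_\Gamma|F|\,|dz|+Ce^{-\pi\omega\ell}.$$

On the sides of $\Gamma$ perpendicular to $L_O$, $e_O$ is negative. On those parallel to it, $\big|\log|e_O|\big|\ge\pi\omega_*$. Thus $|1-e_O|\ge c(1+|e_O|)$ on $\Gamma$. Also, $|M_O|\le1+C|e_O|^{1/2}$ on $\Gamma$ for $O=S,N$. On the side of $\Gamma$ beyond $L_O$, we have $|e_O|\ge e^{2\pi\omega_*\ell}$. It follows that $|F|\le C|\mathcal K|e^{-\pi\omega_*\ell}$ on all of $\Gamma$.

Finally, $|\mathcal K|$ is at most $C$ divided by the distance to the nearest pole. Since $\Gamma$ stays at distance at least $\omega_*/2$ from the poles, $\oint_\Gamma|\mathcal K|\,|dz|\le C\log n$. □

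### 4.2 The linear system for Poisson's equation

Let $\Omega=(0,m)^2$ with $m\ge2$ an integer. Let $u$ solve $\frac12\Delta u+f=0$ in $\Omega$ with $u=g$ on $\partial\Omega$, where $f$ is bounded and measurable and $g$ is continuous. The unknowns are the values at the knots in the open square.

For each such knot, divide the weights (3) by their sum, and call the result $w_{ij}$. Some whiskers leave $\Omega$ and carry ghost knots, a device suggested in [2, Remark 2]. Extend every nodal vector $\vec y$ by zero to $\partial\Omega$, and by odd reflection to the ghost knots. Define
$$(G\vec y)_i=y_i-\sum_{j\in\mathcal S_i}w_{ij}y_j.$$
For the right-hand side, let $\tau_i$ be the exit time of Brownian motion $\mathbf X$ from $U_i\cap\Omega$, and put
$$Z_i(\mathbf x)=\mathbb E_{\mathbf x}\Big[\int_0^{\tau_i}f(\mathbf X_s)\,ds+g(\mathbf X_{\tau_i})\mathbb 1_{\{\mathbf X_{\tau_i}\in U_i\cap\partial\Omega\}}\Big].$$
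Let $b_i$ be row $i$ of $G$ applied to the values of $Z_i$ at the knots of $U_i\cap\Omega$. As in PDDSparse, only locally confined trajectories are needed.

**Corollary 3** *Put $\varepsilon=e^{-\pi\ell}\log n$, with $n\geq2$ and $\ell\le n/2$. There are absolute constants $c_0,C>0$ such that, if $mn\varepsilon\le c_0$, then $G$ is a diagonally dominant nonsingular M-matrix with $\kappa_\infty(G)\le Cm^2n$. The solution of $G\vec u=\vec b$ then satisfies*
$$\max_i|u_i-u(\mathbf x_i)|\le Cm^2n\,\varepsilon\,\|u\|_\infty.$$

*Proof.* Theorem 2 applied to constants shows that the normalisation changes the weights by a factor $1+O(\varepsilon)$. Each row therefore still has error $O(\varepsilon)$.

For the signs, it suffices to show that a ghost knot weighs no more than its mirror image. Suppose the two lie at distance $j$ on either side of $L_O$, and compare the factors in (3).

- The values of $v_j$ agree.
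- At the ghost knot, $|1-e_O|$ is larger by the factor $e^{2\pi j}$, and the other denominators are no smaller.
- If $L_O$ is vertical, the values of $M_SM_N$ are conjugate, because $M_SM_N$ is real on $L_O$.
- If $L_O$ is horizontal, (4) shows that $M_O$ is larger at the ghost knot by a factor at most $e^{2\pi j}$, while the other multiplier is smaller.

So the off-diagonal entries of $G$ are nonpositive. Their absolute values sum to at most $1$ in each row.

The function $q(\mathbf x)=4m^2-|\mathbf x|^2$ is positive at all stencil points, including the ghost knots. Its nodal vector thus satisfies
$$(G\vec q)_i\ge q(\mathbf x_i)-\sum_jw_{ij}q(\mathbf x_j)=\sum_jw_{ij}|\mathbf x_j-\mathbf x_i|^2+2\mathbf x_i\cdot\sum_jw_{ij}(\mathbf x_j-\mathbf x_i).$$
The last term is $O(m\varepsilon)$, since linear functions are harmonic. By (2)–(4), the middle third of side $E$ carries weight at least $c/n$, and it lies at distance at least $1$ from $\mathbf x_i$. For small $c_0$ we obtain $G\vec q\ge(c/n)\vec1$. Hence $G$ is a nonsingular M-matrix. As in [2, Theorem 10], it follows that $\|G^{-1}\|_\infty=\|G^{-1}\vec1\|_\infty\le Cm^2n$.

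The function $u-Z_i$ is harmonic in $U_i\cap\Omega$, is bounded by $\|u\|_\infty$, and vanishes on $U_i\cap\partial\Omega$. Its odd extension is harmonic in $U_i$. By Theorem 2, the exact nodal values leave a residual of at most $C\varepsilon\|u\|_\infty$ in each row. Multiplying by $G^{-1}$ finishes the proof. □

## 5 The barrier caused by a mixed derivative

From now on $a_{12}\ne0$, so $\alpha<\pi/2$ and $\frac12<\gamma<1$. We construct a harmonic function of moderate size which is nonnegative on the stencil and negative at the centre of the patch. The negative values enter the patch between an acute corner and its neighbouring knots.

We need the Mittag-Leffler function $E_{1/\kappa}(z)=\sum_{k\ge0}z^k/\Gamma(1+k/\kappa)$ for $\frac12<\kappa<1$. For any $\vartheta\in(\pi/(2\kappa),\pi)$, it equals $\kappa e^{z^\kappa}+O(1/|z|)$ for $|\arg z|\le\vartheta$, and it is $O(1/|z|)$ elsewhere [12, Theorems 1.3 and 1.4]. All powers are principal.

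Fix an integer $A>2\pi/\alpha$. The entire function $\Phi_\kappa(z)=\big((E_{1/\kappa}(z)-1)/z\big)^A$ has positive Taylor coefficients, and
$$|\Phi_\kappa(z)|\le C\frac{e^{A\max\{\operatorname{Re}z^\kappa,\,0\}}}{(1+|z|)^A},\qquad\Phi_\kappa(r)\ge c\frac{e^{Ar^\kappa}}{(1+r)^A}\quad(r\ge0).\tag{5}$$

**Theorem 4** *Let $a_{12}\ne0$, let $\mathbf x_i$ be a crossing knot, and let $0\le\ell\le n$. For large $n$, every $w\ge0$ satisfies $\operatorname{err}_i(w)\ge e^{-Cn^\gamma}$.*

*Proof.* It suffices to take $\ell=n$. Let $\Sigma$ be the union of the sides and whiskers. Put $e_\pm=e^{\pm i\alpha/2}$ and place the patch as
$$R=\{xe_++ye_-:0<x<a_+,\ 0<y<a_-\}.$$
It lies in the closed sector $V=\{|\arg z|\le\alpha/2\}$. Four whiskers leave $V$. Two *near whiskers* start at $0$ in the directions $-e_\pm$. The other two start at the obtuse vertices:
$$J_\pm=\{a_\pm e_\pm-ye_\mp:0<y\le a_\mp/2\}.$$
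Set $s=\pi/\alpha$. Then $\operatorname{Re}z^{-s}$ is nonnegative in $V\setminus\{0\}$ and vanishes on $\partial V\setminus\{0\}$.

*Step 1: a singular model.* Let $Y=\overline R\cup(\Sigma\cap V)\cup J_+\cup J_-$. Define $q_0=\operatorname{Re}z^{-s}$ on $Y\setminus(R\cup\{0\})$ and $q_0(0)=0$. This function is continuous. Extend it harmonically into $R$.

In $R$, the harmonic function $\operatorname{Re}z^{-s}-q_0$ is unbounded and has nonnegative lower limits on the boundary. It is therefore positive. Call its value at the centre $z_0$ by the name $3\eta$.

On a compact set with connected complement, every continuous function that is harmonic in the interior is a uniform limit of harmonic polynomials [15]. Choose a harmonic polynomial $q$ with $q_0+\eta\le q\le q_0+2\eta$ on $Y$. Then $q\ge\eta$ on $\Sigma\cap\partial V$, and
$$q-\operatorname{Re}z^{-s}\ge\eta\ \text{ on }Y\setminus(R\cup\{0\}),\qquad q(z_0)-\operatorname{Re}z_0^{-s}\le-\eta.\tag{6}$$

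*Step 2: an entire substitute for the singularity.* Let $\beta=\pi/(2\pi-\alpha)\in(\frac12,\gamma)$. For a parameter $\mu\in[0,1]$, set
$$\varphi(\zeta)=-\zeta^{-s}-\zeta^{-2s},\qquad\Psi(\zeta)=\Phi_\beta(-\zeta)e^{-\mu\zeta},\qquad B_\pm(\zeta)=\Phi_\gamma(-\zeta/e_\pm)e^{-\mu\zeta/e_\pm}.$$
All constants in this step are independent of $\mu$. For $\zeta\in V$ we have $|\arg(-\zeta)|\ge\pi-\alpha/2=\pi/(2\beta)$ and $|\arg(-\zeta/e_\pm)|\ge\pi-\alpha=\pi/(2\gamma)$. So by (5), $\Psi$ and $B_\pm$ are $O((1+|\zeta|)^{-A})$ in $V$.

Let $\mathcal H$ be a Hankel contour which runs along both edges of the negative axis and circles $0$ anticlockwise. Take the radius of the circle below $1$, and so small that $|\Psi|\ge c$ on $\mathcal H$. Define the entire function
$$F_0(\zeta)=\frac1{2\pi i}\int_{\mathcal H}\varphi(\xi)\,\frac{1-\Psi(\zeta)/\Psi(\xi)}{\zeta-\xi}\,d\xi.$$
Since $\int_{\mathcal H}|\varphi|\,|d\xi|<\infty$, we have $|F_0(\zeta)|\le C(1+\max_{|\xi-\zeta|\le2}|\Psi(\xi)|)$ everywhere. Cauchy's formula for $\varphi$ gives
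$$|F_0-\varphi|\le C|\Psi|\qquad\text{wherever }\operatorname{dist}(\zeta,\mathcal H)\ge1.\tag{7}$$

Put $F=F_0+M\Psi+B_++B_-$, with the constant $M$ so large that $\operatorname{Re}F(0)\ge0$. We claim that, for some constant $T$,
$$\operatorname{Re}F(re_\pm)\ge0\quad\text{and}\quad\operatorname{Re}F(-re_\pm)\ge1\qquad(r\ge T).\tag{8}$$
The first inequality holds because $F=\varphi+O(|\zeta|^{-A})$ at infinity in $V$, while $\operatorname{Re}\varphi(re_\pm)=r^{-2s}$ and $A>2s$. For the second, at $\zeta=-re_\pm$ we have
$$B_\pm\ge c(1+r)^{-A}e^{Ar^\gamma+\mu r},\qquad|B_\mp|\le Ce^{Ar^\gamma\cos(\gamma\alpha)+\mu r},\qquad|\Psi|\le Ce^{Ar^\beta+\mu r}.$$
By (7), the positive term $B_\pm$ dominates all the others for large $r$.

*Step 3: scaling to the grid.* Let $\delta$ be the smaller of the two knot spacings divided by $T$, and put $d=\delta^{-\gamma}\asymp n^\gamma$. Take $\mu=Kd\delta$, where the constant $K$ is fixed below. Since $\gamma<1$, we have $\mu\le1$ for large $n$. Define
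$$u_1(z)=q(z)+\delta^{-s}\operatorname{Re}F(z/\delta).$$
Then $|u_1|\le e^{C_1d}$ on $U$, for a constant $C_1$ depending on $K$. Every nonzero knot on the two lines through $0$ has modulus at least $T\delta$. By (8) and $\operatorname{Re}F(0)\ge0$, for large $n$ we have $u_1\ge\eta$ at all stencil knots on these lines.

At $z_0$, and on the other two sides and their whiskers in $V$,
$$\delta^{-s}F(z/\delta)=-z^{-s}+O(\delta^s).\tag{9}$$
This estimate extends to an initial part of $J_\pm$. Since $\alpha<\pi/2$, there are $y_0,c_1>0$ such that $\operatorname{Re}z$, $\operatorname{Re}(z/e_+)$ and $\operatorname{Re}(z/e_-)$ are all at least $c_1$ on the parts of $J_\pm$ with $y\le y_0$. There, (5) bounds $\Psi(z/\delta)$ and $B_\pm(z/\delta)$ by $C\delta^Ae^{(C-Kc_1)d}$. Fix $K$ so that this exponent is negative. Then (7) gives (9) there too.

By (6), for large $n$ we have $u_1(z_0)\le-3\eta/4$. We also have $u_1\ge\eta/2$ at every stencil knot outside the segments $J'_\pm=J_\pm\cap\{y\ge y_0\}$.

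*Step 4: the two remaining segments.* The ray $\{a_+e_+-ye_-:y\ge y_0\}$ misses the compact set $\overline R\cup(\Sigma\setminus J_+)$. Remove a thin open neighbourhood of the ray from a large closed disc centred on its line. This leaves a compact set $Y'\supset\overline R\cup(\Sigma\setminus J_+)$, symmetric about the line, such that $Y'\cup J_+'$ has connected complement.

By Runge's theorem, some polynomial $\chi_+$ is within $1$ of $-2$ on $Y'$, and within $1$ of $C_1+2$ on $J_+'$. Averaging $\chi_+$ with its Schwarz reflection, we may take it real on the line. Thus $e^{d\chi_+}$ is positive on $J_+$, is at least $e^{(C_1+1)d}$ on $J'_+$, and has modulus at most $e^{-d}$ on $Y'$. Construct $\chi_-$ in the same way. Neither polynomial depends on $n$.

For large $n$, the harmonic function $u=u_1+\operatorname{Re}(e^{d\chi_+}+e^{d\chi_-})$ satisfies
$$u\ge0\text{ on the stencil},\qquad u(z_0)\le-\eta/2,\qquad|u|\le e^{Cd}\text{ on }U.$$
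Testing any $w\ge0$ with $e^{-Cd}u$ proves the theorem. □

**Remark 2** *The barrier also applies to worst-case nodal errors. The function $u$ is harmonic in the whole plane, of size at most $e^{C_\Omega n^\gamma}$ on any bounded $\Omega$. A nodal vector which satisfies the row with $w\ge0$ and $\sum w_j\le1$ must differ from $u$ by at least $\eta/4$ at some knot.*

**Remark 3** *If $\ell=0$, take $\mu=0$ and omit $B_\pm$ and Step 4. The proof then works for $\alpha=\pi/2$ as well, and gives $\mathcal E(n,0)\ge e^{-Cn^\beta}$. For the Laplacian $\beta=2/3$, so exponential accuracy is impossible without whiskers.*

## 6 Attaining the barrier

We now show that no test function of this kind exists among harmonic polynomials of degree $cn^\gamma$. Assume $a_{12}\ne0$ and $\ell\ge\lambda n$, where $\lambda>0$ is fixed. Constants may now depend on $\lambda$.

Let $h=1/n$, let $d$ be a large integer, and assume $\delta:=d^{-1/\gamma}\ge h$. Let $u=\operatorname{Re}p\not\equiv0$, with $\deg p\le d$, be nonnegative on the stencil. Normalise it so that $p$ is real at the centre of $R$ and
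$$\int_{\partial R}|u|\,|\phi'|\,|dz|=1.\tag{10}$$
As before, $A>2\pi/\alpha$ is an integer. We write $u_-=\max\{-u,0\}$.

### 6.1 Two preparatory lemmas

**Lemma 5** *We have $|p|\le1/(1-|\phi|)$ in $R$, and $|p|\le Cd^Ae^{dg_{\overline R}}$ in $\mathbb C$.*

*Proof.* The first bound follows from (10) and Schwarz's integral formula in the disc. Shrink $R$ about its centre by the factor $1-d^{-2}$. By (1), $|p|\le Cd^{2\pi/\alpha}$ on the smaller parallelogram. Chebyshev's growth inequality along each chord through the centre gives $|p|\le Cd^A$ on $\overline R$. Now apply the Bernstein–Walsh inequality. □

For a constant $K\ge1$, define the weight
$$\sigma(x)=(1+|x|/\delta)^{-A}\exp(-K|x/\delta|^\gamma).$$
It satisfies $\sigma(x)\sigma(x-y)\le\sigma(y)$.

**Lemma 6** *Every polynomial $v$ on $\mathbb R$ satisfies*
$$|v(x)|+\delta^2|v''(x)|\le\frac{C_K}{\delta}\int_{\mathbb R}|v(y)|\,\sigma(x-y)^2\,dy.$$

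*Proof.* Fix $\gamma'\in(\gamma,1)$. There is a compactly supported function of Gevrey class $1/\gamma'$ which equals $1$ near $0$ [8, §§1.3–1.4]. Its inverse Fourier transform $\psi$ obeys $|\psi|+|\psi''|\le Ce^{-c|x|^{\gamma'}}$. Moreover, $\psi$ has integral $1$ and all its higher moments vanish. Hence $v=v*\delta^{-1}\psi(\cdot/\delta)$, and the claim follows. □

We shall also use an elementary fact. If $v\ge0$ at both ends of a cell $J$, then $v_-\le|J|\int_J|v''|$ on $J$. Consequently, on a union of such cells, each of length $O(h)$,
$$\int v_-P\le Ch^2\int|v''|P\tag{11}$$
for every positive weight $P$ that varies by a bounded factor on each cell.

### 6.2 Positivity limits growth along the whiskers

The next lemma is the main step. Place any vertex at $0$, with either of its sides along the positive axis and $R$ in the upper half-plane. Let $\theta$ be its angle and $s=\pi/\theta$. Note that $\gamma(\pi-\theta)\le\pi/2$ for acute and obtuse vertices alike.

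**Lemma 7** *Fix $K$ sufficiently large. If $d$ is large and $h/\delta$ is sufficiently small, then*
$$X:=\frac1\delta\int_{\mathbb R}|u(x)|\,\sigma(x)\,dx\le C\delta^{-s}.$$

*Proof.* Choose a constant $r_0$ such that the whisker contains $[-2r_0,0]$ and $R\cap\{|z|<2r_0\}$ is a sector. Let $\eta\in(0,1)$. Three parts of the integral are immediate.

- For $|x|\ge r_0$, Lemma 5 gives $|u(x)|\le Cd^A(C+C|x|)^d\le\exp(\frac K2|x/\delta|^\gamma)$ when $K$ is large. This part contributes at most $C$ to $X$.
- For $|x|\le\eta\delta$, Lemma 6 gives $|u(x)|\le CX$. This part contributes at most $C\eta X$.
- By (1) and (10), the interval $[\eta\delta,r_0]$ contributes at most $C\eta^{1-s}\delta^{-s}$.

For the remaining interval $[-r_0,-\eta\delta]$, introduce
$$W(z)=\frac{\xi^A}{(1+\xi)^{2A}}\,e^{-K\xi^\gamma},\qquad\xi=-z/\delta.$$
This function is holomorphic off $[0,\infty)$. On the negative axis $0<W\le\sigma$, and $\sigma\le C_\eta W$ for $x\le-\eta\delta$. We have
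$$\int_{-r_0}^0|u|W=\operatorname{Re}\int_{-r_0}^0pW+2\int_{-r_0}^0u_-W.\tag{12}$$
Since $u\ge0$ at the whisker knots, (11) and Lemma 6 bound the last term by
$$Ch^2\int_{\mathbb R}|u''|\sigma\le C(h/\delta)^2\,\delta X.$$

In the first term on the right of (12), we move the path of integration into the patch. Let $z_1=\delta e^{i\theta/2}$. The new path consists of the segment $[0,z_1]$, the ray from $z_1$ in the direction $e^{i\theta}$ up to $|z|=r_0$, and the arc of that circle leading to $-r_0$. It lies in $\theta/2\le\arg z\le\pi$, where
$$|W|\le C\min\{|\xi|,1/|\xi|\}^A\,e^{-K\operatorname{Re}\xi^\gamma}.$$

On $\arg z=\theta$ we have $\operatorname{Re}\xi^\gamma\ge0$. The part of the path inside $R$ is within $\delta$ of that half-line, so $\operatorname{Re}\xi^\gamma\ge-C$ on it, by Hölder continuity. By (1) and Lemma 5, $|p|\le C|z|^{-s}$ on the segment and $|p|\le C\delta^{-s}$ on the ray. These two pieces contribute at most $C\delta^{1-s}$.

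On the part of the arc outside $R$, write $\arg z=\theta+\vartheta$. The arc meets $\partial R$ away from the vertices, so $g_{\overline R}(z)\le C\vartheta$. On the other hand,
$$\operatorname{Re}\xi^\gamma\ge d\,r_0^\gamma\sin(\gamma\vartheta)\ge cd\vartheta.$$
For large $K$, Lemma 5 therefore gives $|pW|\le Cd^A\delta^A\le C$ on the whole arc.

Adding all the contributions,
$$X\le C_\eta\delta^{-s}+\left(C\eta+C_\eta(h/\delta)^2\right)X.$$
Since $X$ is finite, it suffices to choose first $\eta$ and then $h/\delta$ small. □

### 6.3 Existence of nonnegative weights

**Theorem 8** *Let $a_{12}\ne0$ and $\lambda n\le\ell\le n$. There is $c>0$ such that, for large $n$, every floating row admits nonnegative weights that are exact on all polynomial solutions of $\mathcal Lu=0$ of degree at most $cn^\gamma$.*

*Proof.* Take $d=\lfloor cn^\gamma\rfloor$, so that $h/\delta\le c^{1/\gamma}$. By Farkas' lemma, it suffices to show that $u(z_0)\ge0$ for every $u$ as above. Put $I=\int_{\partial R}|u|\rho$. By (2) and (10), $t\le CI$. Moreover,
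$$u(z_0)=I-2\int_{\partial R}u_-\rho.\tag{13}$$

Place one side on $[0,a]$, and let $s,s'$ be the exponents of its vertices. For $x\in\mathbb R$, define
$$P(x)=\frac{t\,(\delta+|x|)^{s-1}(\delta+|a-x|)^{s'-1}}{|x-z_0|^2}.$$
Then $\rho\le CP$ on $[0,a]$, and $P\le C\rho$ on $[\delta,a-\delta]$. Since $|x-z_0|\ge t$ and $h\le Ct$, the weight $P$ varies by a bounded factor on each cell. The triangle inequality gives
$$P(x)\le2P(y)\Big(1+\frac{|x-y|}\delta\Big)^{s+s'}\Big(1+\frac{\delta^2}{|x-z_0|^2}\Big).$$
As $\int_{\mathbb R}|x-z_0|^{-2}dx\le\pi/t$, we obtain
$$\frac1\delta\int_{\mathbb R}\sigma(x-y)P(x)\,dx\le C(1+\delta/t)P(y).\tag{14}$$

By (11) and Lemma 6,
$$\int_0^au_-\rho\le C\frac{h^2}{\delta^2}\int_{\mathbb R}|u|\,Q,\qquad Q(y)=\frac1\delta\int_0^a\sigma(x-y)^2P(x)\,dx.$$
On $[\delta,a-\delta]$, (14) gives $Q\le C(1+\delta/t)\rho$. We claim that
$$Q(y)\le C(1+\delta/t)\,t\,\delta^{s-1}\sigma(y)\qquad(y\le\delta).$$
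For $0\le y\le\delta$, this follows from (14), because $z_0$ is far from the vertex. For $y<0$, use $\sigma(x-y)^2\le\sigma(x)\sigma(y)$ for $x\ge0$, and then (14) at $0$.

By Lemma 7, the half-line $y\le\delta$ contributes at most $C(1+\delta/t)t$ to $\int|u|Q$. The half-line $y\ge a-\delta$ is treated in the same way. Summing over the four sides,
$$\int_{\partial R}u_-\rho\le C\frac{h^2}{\delta^2}\Big(1+\frac\delta t\Big)I\le C\frac h\delta\,I.$$
For small $c$ this is at most $I/2$, and (13) gives $u(z_0)\ge0$. □

### 6.4 The optimal accuracy

**Theorem 9** *Let $[a_{kl}]$ be constant and positive definite, and let $0<\lambda\le1$. There are $c,C,n_0>0$, depending only on these data, such that for $n\ge n_0$ and $\lambda n\le\ell\le n$,*
$$e^{-Cn^\gamma}\le\mathcal E(n,\ell)\le e^{-cn^\gamma},\qquad\gamma=\frac{\pi}{\pi+2\arcsin\left(|a_{12}|/\sqrt{a_{11}a_{22}}\right)}.$$
*The lower bound holds for all $0\le\ell\le n$.*

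*Proof.* Suppose $a_{12}\ne0$. The lower bound is Theorem 4. For the upper bound, take the weights of Theorem 8, which sum to $1$. A harmonic function bounded by $1$ in $U$ is the real part of a holomorphic function bounded by $C$ on a fixed neighbourhood of the convex hull of the stencil with $\ell=n$. On that hull it is within $Ce^{-cd}$ of a harmonic polynomial of degree $d\asymp n^\gamma$, on which the weights are exact.

Suppose $a_{12}=0$, so that $\gamma=1$. The upper bound follows from Theorem 2 with elongation $\min\{\ell,\lfloor n/2\rfloor\}$. For the lower bound, let $z_0$ be a crossing knot and take
$$u(z)=\operatorname{Re}\prod_{j\in\mathcal S_i}\frac{z-z_j}{z_0-z_j}.$$
This function vanishes on the stencil, equals $1$ at $z_0$, and is bounded by $e^{Cn}$ in $U$. □

## 7 Conclusions

For planar diffusion with constant coefficients, the floating rows of a PDDSparse matrix can have both the signs of an M-matrix and exponentially small truncation error precisely when $a_{12}=0$. For Poisson's equation on a square, Corollary 3 gives a complete system with both properties. A mixed derivative of any size lowers the best exponent to $\gamma<1$, although signed weights on the same stencil remain exponentially accurate. Aligning the grid with the principal axes of $[a_{kl}]$ removes this loss.

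The results do not cover variable coefficients, lower-order terms or Monte Carlo errors. When $a_{12}\ne0$, the weights are specified only as a solution of a linear feasibility problem, and perimeter patches are not treated. The sharp rate for short elongations, $\ell=o(n)$, also remains open.
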